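# The Memory Cost of LDQL: A Dichotomy for Positive Queries over the Web of Linked Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Web-safe LDQL query can be answered with finitely many URI lookups, but this says nothing about how much a client must remember to find the documents it needs. We determine this cost for every Web-safe positive LDQL query (no OPT, no BIND, only equality filters) over Webs without blank nodes. There are only two cases. In the first, a deterministic client that stores a constant number of URIs retrieves all documents needed for the result with polynomially many lookups. In the second, every client that retrieves them, or computes the result, with $T$ lookups on Webs of size $n$ needs $n/2^{O(\sqrt{\log T})}$ bits of memory. This bound holds for arbitrary randomized clients, provided that URIs are too long to be enumerated. Once $T$ exceeds a fixed polynomial, it is tight up to the constant in the exponent and a factor of the URI length. We characterize both cases and show that it is decidable which one holds. We also show that the dichotomy fails if navigation may carry parameters.

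## 1 Introduction

A client that queries Linked Data does not have its input at hand. It starts from a few URIs and learns further ones from the documents that it retrieves. Hartig and Pérez [11] designed LDQL for this setting. The language separates the selection of documents from the patterns evaluated over them, and its navigation steps may themselves be queries. They call a query *Web-safe* if it can be executed with finitely many lookups, and they ask for a complexity analysis in a model that reflects access through HTTP. Their later article [12] shows that evaluation takes polynomial time when the whole Web is available.

The usual way to execute a recursive query on the Web is to record every URI visited. This takes memory proportional to the visited part of the Web. A client that forgets a URI may have to rediscover it, because it can neither enumerate the documents nor follow links backwards. For which queries is this memory really needed?

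Our main contribution is a complete answer for Web-safe positive LDQL queries over Webs without blank nodes. We prove that every such query is either *light* or *heavy*, and that one can decide which.

- For a light query, a client that stores a constant number of URIs retrieves a sufficient set of documents with polynomially many lookups.
- For a heavy query, every client with $T$ lookups needs $n/2^{O(\sqrt{\log T})}$ bits, when URIs may be a constant factor longer than $\log(nT)$ bits. With polynomially many lookups, it must therefore store $n^{1-o(1)}$ bits. We give an algorithm with a matching tradeoff.

The dividing line is not recursion but *reversibility*. A query is light when the documents it depends on can be reached by boundedly many one-way moves, interleaved with arbitrarily many moves that can be undone. The way back may itself be such a route, up to a bounded nesting depth.

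Two further results delimit the dichotomy. First, all light queries can be *evaluated* within the same small memory if and only if $\mathsf L=\mathsf{NL}$. Thus, the difficulty that remains for them is not caused by the Web. Second, a navigation step of LDQL sees only one context URI. If steps may also refer to outer variables, there is a query whose memory cost is $n^{1/2+o(1)}$.

Earlier models of Web querying study which queries are computable by navigation [1,10]. Other work reduces the number of requests, by testing the relevance of accesses [4], by heuristic search [2], or by exploiting shapes [16]. None of this work classifies queries by memory.

The closest quantitative results concern the single problem of directed reachability. Barnes et al. [3] gave the time–space tradeoff that we adapt for our general upper bound. Edmonds, Poon and Achlioptas [8], following Cook and Rackoff [6], proved a nearly matching lower bound for automata that move pebbles along edges. As a tool we need such a bound for unrestricted clients, and we prove it in full. That proof borrows the level-by-level progress argument of [8], the union bound over memory states of [5], and the familiar device of long unguessable names (e.g., [9]). Our algorithm for light queries rests on Reingold's theorem [14]. Pumping minimal witnesses to classify queries is a known method, used for instance in [13].

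Section 2 fixes the models, and Section 3 states the dichotomy. Section 4 gives the memory bounds, and Section 5 shows that no query escapes the classification. Section 6 treats parameters, and Section 7 concludes. Complete proofs are in the Appendix.

## 2 Data Model and Cost Model

### 2.1 Webs and Positive Queries

We use the syntax and semantics of LDQL from [11]. Throughout, Webs have no blank nodes, and finitely many URIs retrieve a document. A *term* is a URI or a literal. The semantics then depends only on which triples each URI retrieves, so we use the following representation.

**Definition 1.** A **Web** $W$ is a finite set of facts $\mathrm{Doc}(u)$ and $\mathrm{Quad}(u,s,p,o)$, where $u$ is a URI and $\langle s,p,o\rangle$ is an RDF triple. With every fact $\mathrm{Quad}(u,\ldots)$, it contains $\mathrm{Doc}(u)$.

Let $\mathrm{dom}(W)=\{u\mid \mathrm{Doc}(u)\in W\}$, and let $W(u)$ be the set of triples of $u$. There is a *link* from $u$ to $v$ if both are in $\mathrm{dom}(W)$ and $v$ occurs in $W(u)$. The Web $W|U$ keeps the facts whose first argument is in $U$, and $W-U$ keeps the others. We write $q(W,S)$ for the result of $q$ over $W$ with seeds $S$. The *roots* are the elements of $K=S\cup C$, where $C$ is the set of terms mentioned in $q$.

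An LDQL query is **positive** if its SPARQL patterns use only triple patterns, the empty pattern, AND, UNION, GRAPH, and filters that are equalities. All operators of LDQL itself are allowed, including SEED $?v$ and nested subqueries.

We view $(W,S)$ as a structure whose universe is the set of all terms. Its relations are Doc, Quad, Seed and Uri. A **positive formula** is built from atoms and equalities by $\wedge$, $\vee$, $\exists$, and reflexive transitive closure $\mathrm{TC}_{x,y}[\psi](a,b)$. The body $\psi$ has no free variables other than $x,y$ and does not mention Seed. These formulas are essentially the regular queries of [15].

**Lemma 1.** *For every positive LDQL query $q$ and set $V$ of variables, one can compute a positive formula $\varphi_V$ that defines the solutions of $q$ with domain $V$.*

A *homomorphism* from $W$ to $W'$ is a map on terms that fixes the roots, sends URIs to URIs and literals to literals, and sends facts to facts. By induction, positive formulas are preserved under homomorphisms. In particular, positive queries are monotone in $W$. They are also monotone in $S$ and invariant under renaming terms outside $C$.

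A query is *Web-safe* if an algorithm that accesses the Web only through lookups always lists the result and halts [11].

**Lemma 2.** *Let $q$ be positive and Web-safe, and let $U$ be the set of URIs reachable from the roots by links. Then $q(W,S)=q(W|U,S)$. Moreover, every term in a solution is a root or occurs in $W$.*

### 2.2 Clients

An *$(n,\lambda)$-instance* is a pair $(W,S)$ of *size* $|W|+|S|\le n$ whose terms have at most $\lambda\ge\log n$ bits. We assume that every bit string, after a fixed prefix, is a URI. Logarithms are binary, and asymptotic constants may depend on the query.

**Definition 2.** A **client with $m\ge1$ bits and $T$ lookups** has $2^m$ states and runs for at most $T$ steps. In each step, the time and the state determine a URI to look up. The client receives the entire document, or learns that there is none. It then changes state and may append to a write-only output. A randomized client is a distribution over such clients.

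Our lower bounds allow arbitrary transition functions, which may depend on $n$, $\lambda$ and $S$. Our upper bounds are *uniform*: they are deterministic Turing machines that are given $n$ and $S$ and see only the latest response, on a read-only tape. Their whole workspace is counted.

**Definition 3.** A client is an **evaluator** for $q$ if it outputs $q(W,S)$, possibly with repetitions. It is a **crawler** for $q$ if the set $U$ of URIs that it looks up satisfies $q(W|U,S)=q(W,S)$. The condition must hold with probability at least $2/3$ on every $(n,\lambda)$-instance.

A crawler does the navigational part of the work. One may picture it as passing each document to a store that it cannot read, over which the query is run later.

## 3 Light and Heavy Queries

We first formalize routes on which most moves can be undone.

**Definition 4.** Let $R_0$ consist of the links of $W$ and the identity on $\mathrm{dom}(W)$, and let
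$$R_{r+1}=(R_r\circ R_r)\ \cup\ (R_r\cap R_r^{-1})^* .$$
Let $N_r(W,S)$ be the set of URIs $v$ with $(c,v)\in R_r$ for some root $c$. A query $q$ is **light** if there is an $r$ such that $q(W,S)=q(W|N_r(W,S),S)$ for all $W$ and $S$.

The opposite situation is a long one-way passage with something relevant at its end.

**Definition 5.** A **tunnel of length $D$** for $q$ in $(W,S)$ is a partition $Z_0,\dots,Z_D$ of $\mathrm{dom}(W)$ such that

1. all roots in $\mathrm{dom}(W)$ lie in $Z_0$;
2. every link from $Z_i$ leads into $Z_0\cup Z_i\cup Z_{i+1}$, where $Z_{D+1}=\emptyset$; and
3. some solution in $q(W,S)$ is not in $q(W-Z_D,S)$.

The query is **heavy** if, for every $D\ge1$, it has a tunnel of length $D$ in an instance of size $O(D)$.

*Example 1.* The query $\langle\langle +,p,\_\rangle^*,\ \mathrm{GRAPH}\ ?x\ \{\}\rangle$ is heavy, because a path of $p$-links is a tunnel. It stays heavy if each step must be confirmed by a $p$-path back, because a directed cycle through the seed is also a tunnel.

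*Example 2.* Let $q_{\mathrm{back}}=\langle\langle ?v,q'\rangle^*,\ \mathrm{GRAPH}\ ?x\ \{\}\rangle$, where
$$q'=\langle\varepsilon,\ \mathrm{GRAPH}\ ?u\ (?u,p,?v)\rangle\ \ \mathrm{AND}\ \ (\mathrm{SEED}\ ?v\ \langle\varepsilon,(?v,p',?u)\rangle).$$
This query follows a $p$-link only if the target confirms it with a $p'$-link. It is light with $r=1$. The way back need not be short. The query stays light if the confirmation consists of one link, then any number of mutual links, then one more link.

**Theorem 1.** *Every Web-safe positive LDQL query is either light or heavy, and not both. Given such a query, it is decidable which case holds.*

## 4 Memory Bounds

**Theorem 2.** *Every light positive query has a uniform crawler with $O(\lambda)$ bits and $n^{O(1)}$ lookups.*

*Proof (Sketch).* We list $R_r$-successors by induction on $r$. The relation $R_r\cap R_r^{-1}$ is an undirected graph, so a universal exploration sequence traverses its components without recording visits. ∎

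For heavy queries we use a family of layered graphs. Looking up the label of a vertex returns the labels of its successors, and looking up any other string fails.

**Lemma 3.** *For all $k,m\ge1$ there is a distribution on graphs with layers $0,\dots,2^k$ and arcs from each layer to the next, with the following properties.*

1. *The graphs have $m2^{O(k)}$ vertices and arcs, and labels of length $O(k^2+\log m)$. Every vertex outside the last layer has a successor.*
2. *Layer $0$ is a single source with a fixed label. The last layer contains a set of targets, all reachable from the source.*
3. *Every client with $m$ bits and $2^{k^2}$ lookups looks up a uniformly random target with probability at most $1/20$.*

**Theorem 3.** *For every heavy positive query there is a constant $c$ with the following property. If $n,T\ge2$ and $\lambda\ge c\log(nT)$, then every randomized crawler or evaluator with $T$ lookups needs at least $n/2^{c\sqrt{\log T}}$ bits.*

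*Proof (Sketch).* We make one copy of $Z_i$ for each vertex in layer $i$ of a graph from Lemma 3, and omit the documents of the last layer. Restoring them at any one target changes the result. Hence, the client must visit each target with constant probability. ∎

The condition on $\lambda$ is the quantitative form of the premise in [11] that URIs cannot be enumerated. The tradeoff in Theorem 3 is attained.

**Theorem 4.** *For every Web-safe positive query there is a constant $c$ with the following property. For $n\ge2$ and $n^c\le T\le n^{\log n}$, the query has a uniform crawler and a uniform evaluator that, given $T$, use $T$ lookups and $O(\lambda n/2^{\sqrt{\log T}/c})$ bits.*

Theorem 2 concerns crawlers. Extending it to evaluators is a question about ordinary computation.

**Proposition 1.** *Every light Web-safe positive query has a uniform evaluator with $O(\lambda)$ bits and $n^{O(1)}$ lookups if and only if $\mathsf L=\mathsf{NL}$.*

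## 5 Classification of Positive LDQL Queries

To prove Theorem 1, we unfold every solution into a Web of a simple shape. Fix the set $K$ of roots.

**Definition 6.** An **assembly** is a Web with a set of non-root terms called *ports*. Its other non-root terms are *private*. An assembly of height $0$ has at most four terms, and its ports are the non-roots among them. An assembly of height at most $h+1$ either has height at most $h$, or arises from such assemblies in one of two ways.

- A *join* is a union $F_1\cup F_2$. Its ports are any subset of the ports of $F_1$ and $F_2$.
- A *chain* is a union of *segments* $F_1,\dots,F_M$, with distinct terms $x_0,\dots,x_M$ such that the ports of $F_i$ are among $x_{i-1},x_i$. Its ports are the non-roots among $x_0,x_M$.

In both cases, a private term of one constituent is not a term or port of another, and is not one of the $x_i$.

An assembly of height at most $h$ has at most $2^{h+2}$ ports.

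**Lemma 4.** *From a positive formula $\varphi$ one can compute an $h$ with the following property. If $(W,S)\models\varphi(\bar a)$, then there is an assembly $E$ of height at most $h$ such that $(E,S)\models\varphi(\bar a)$ and some homomorphism $E\to W$ fixes $\bar a$. All ports of $E$ occur in $\bar a$, and no private term does.*

For $F\subseteq E$, an *$F$-link* is a link of $E$ established by a Quad fact in $F$. An *$F$-path* is a path of such links. The next definition describes a one-way stretch of a chain.

**Definition 7.** A **corridor of length $\ell\ge2$** for $q$ in $(E,S,\mu)$ consists of Webs $B_0,\dots,B_\ell$ with union $E$ and distinct non-roots $y_0,\dots,y_\ell\in\mathrm{dom}(E)$. We call $B_1,\dots,B_\ell$ *sections* and require the following for $1\le t\le\ell$.

- (C1) Apart from $y_{t-1}$, $y_t$ and the roots, no term of $B_t$ occurs in another $B_{t'}$ or in $\mu$. Moreover, $y_1,\dots,y_{\ell-1}$ occur neither in $B_0$ nor in $\mu$.
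- (C2) There is a $B_t$-path from $y_{t-1}$ to $y_t$. There is none from $y_t$ to $y_{t-1}$, and none from a root to either of them.
- (C3) $\mu\in q(E,S)$ and $\mu\notin q(E-\{y_{\ell-1}\},S)$.

The central step is that corridors are the only obstacle to lightness.

**Lemma 5.** *From $h$ and $\ell$ one can compute an $r$ with the following property. Let $E$ be an assembly of height at most $h$, and let $\mu\in q(E,S)$ contain no private term. Suppose that every $u\in\mathrm{dom}(E)$ is reachable from a root and satisfies $\mu\notin q(E-\{u\},S)$. Then $(E,S,\mu)$ has a corridor of length $\ell$, or $\mathrm{dom}(E)=N_r(E,S)$.*

*Proof (Sketch).* We use induction on the height. A stretch of segments that can be crossed in both directions is a single step of the next relation $R_r$. If a path crosses few other segments, it therefore takes few steps. If it crosses many, they form a corridor. ∎

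**Lemma 6.** *From a positive query $q$ and a number $\sigma$ one can compute an $\ell_0$ with the following property. If $q$ has a corridor of length $\ell_0$ with at most $\sigma$ seeds, then $q$ is heavy.*

*Proof (Sketch).* Two prefixes of the corridor have the same monadic second-order type, so the part between them can be repeated. A corridor of length $D+1$ yields a tunnel of length $D$. ∎

Theorem 1 follows by applying these lemmas to minimal witnesses (Appendix A.10).

## 6 Navigation with Parameters

Lemma 5 relies on the segments of a chain sharing nothing but their endpoints and the roots. This holds because the body of a transitive closure has no parameters. To see that the restriction matters, write $p(u,v)$ for $\mathrm{Quad}(u,u,p,v)$ and consider
$$\varphi_{\mathrm{par}}(y)=\exists s\,\big(\mathrm{Seed}(s)\wedge \mathrm{TC}_{x,x'}[\,\mathit{next}(x,x')\wedge\chi(x,y)\,](s,y)\big),$$
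$$\chi(x,y)=\mathrm{TC}_{v,v'}[\,\mathit{side}(v,v')\wedge \mathit{home}(v,x)\wedge \mathit{list}(y,v)\,](x,y).$$
This query is preserved under homomorphisms. It is Web-safe, because every document used in a match is reachable from a seed.

**Theorem 5.** *The query $\varphi_{\mathrm{par}}$ has a uniform crawler with $O(\lambda\sqrt n)$ bits and $n^{O(1)}$ lookups. There is a constant $c$ such that, for $n,T\ge2$ and $\lambda\ge c\log(nT)$, every crawler for it with $T$ lookups needs $\sqrt n/2^{c\sqrt{\log T}}$ bits.*

## 7 Concluding Remarks and Future Work

For a Web-safe positive LDQL query over Webs without blank nodes, finding the required documents with polynomially many lookups takes either a constant number of stored URIs or almost linear memory. The difference lies in whether the navigation that the result depends on can be undone.

We have not classified queries with OPT, or Webs with blank nodes. Our decision procedure uses monadic second-order logic, and we leave the exact complexity of the decision problem open. Theorem 5 also raises the question of which memory exponents occur when navigation has parameters.

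## A Proofs

### A.1 Proof of Lemma 1

We translate link path expressions (LPEs) and queries simultaneously, renaming bound variables as needed. The translation of a query takes a formula $\mathit{seed}(z)$ that describes the current seeds. Initially this is $\mathrm{Seed}(z)$.

An LPE becomes a formula $\psi(x,y)$ stating that it selects $y$ from context $x$.

- For $\varepsilon$, take $\mathrm{Doc}(x)\wedge x=y$.
- For a link pattern, take the disjunction over its wildcard positions of $\mathrm{Doc}(y)\wedge\mathrm{Quad}(x,\ldots)$. Here $y$ fills the chosen position, $x$ replaces each $+$, and the other wildcards are existentially quantified.
- Concatenation and alternative become composition and disjunction.
- A test becomes $x=y\wedge\exists z\,\psi(x,z)$.
- A star becomes $\mathrm{Doc}(x)\wedge\mathrm{TC}[\psi](x,y)$.
- For $\langle ?v,q\rangle$, conjoin $\mathrm{Doc}(x)\wedge\mathrm{Uri}(y)$ with the statement that some solution of $q$, under the seed formula $z=x$, binds $?v$ to $y$. This statement is a finite disjunction, over domains, of existential formulas.

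Each of these formulas has only $x,y$ free and does not mention Seed.

For a basic query whose LPE translates to $\psi$, let
$$\mathrm{Sel}(u)=\mathrm{Doc}(u)\wedge\exists x\,(\mathit{seed}(x)\wedge\psi(x,u)).$$
In the default graph, a triple pattern becomes $\exists u\,(\mathrm{Sel}(u)\wedge\mathrm{Quad}(u,s,p,o))$. The operator GRAPH $g$ adds the conjunct $\mathrm{Sel}(g)$, and a triple pattern with active graph $g$ becomes $\mathrm{Quad}(g,s,p,o)$. The empty pattern becomes true.

After a case distinction on domains, AND, UNION, projection and equality filters become $\wedge$, $\vee$, $\exists$ and equalities. SEED $U$ uses the seed formula $\bigvee_{c\in U}z=c$. SEED $?v$ uses $z=v$ and adds the conjunct $\mathrm{Uri}(v)$. ∎

We will also use the following observation.

**Fact 1.** *The truth of a positive formula is unchanged if the universe is restricted to a set $\Omega$ that contains the terms of $W$, the roots, the arguments, some URI and some literal.*

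Indeed, the inclusion of $\Omega$ is a homomorphism. So is any map that fixes $\Omega$ and sends every other term to a term of the same kind in $\Omega$.

### A.2 Proof of Lemma 2

Let $W_0=W|U$, and let $X$ be the finite set of URIs that the algorithm for $q$ looks up on $(W_0,S)$. No URI in $\mathrm{dom}(W)\setminus U$ is a root or occurs in $W_0$. Hence, some permutation $\pi$ of the URIs fixes the roots and the terms of $W_0$, and moves $\mathrm{dom}(W)\setminus U$ outside $X$.

The algorithm runs identically on $W_0$ and $\pi W$, so $q(\pi W,S)=q(W_0,S)$. Applying $\pi^{-1}$ gives the first claim. A solution that violates the second claim would yield infinitely many solutions by renaming. ∎

### A.3 Proof of Theorem 2

We show by induction on $r$ that the $R_r$-successors of a URI can be listed with $O(\lambda)$ bits and $n^{O(1)}$ lookups. A listing can be suspended and resumed, if necessary by repeating its last lookup. By rerunning it, we can test membership and find the next or previous element in lexicographic order.

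For $R_0$, scan the document and look up each URI in it. For $R_r\circ R_r$, nest two listings.

It remains to list the component of a URI in the symmetric, reflexive relation $H=R_r\cap R_r^{-1}$. Its neighborhoods can be listed by induction. Form a 3-regular multigraph on the pairs $(u,v)\in H$. Join $(u,v)$ to $(v,u)$, and to the pairs $(u,v')$ where $v'$ is the cyclic successor or predecessor of $v$ among the neighbors of $u$. The components of this graph correspond to those of $H$. We can compute its rotation map, which gives the endpoint and the entry port of each edge.

Reingold [14, Section 5] gives a logarithmic-space algorithm that, on input $1^N$, outputs a universal exploration sequence. Following this sequence through the rotation map visits every vertex of every connected 3-regular graph on $N$ vertices, from any start. Follow these sequences from $(u,u)$ for $N=1,\dots,n^2$. This takes polynomially many steps and $O(\lambda)$ additional bits.

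The crawler lists $N_r(W,S)$ and looks up its members. By monotonicity, the additional lookups do no harm. ∎

### A.4 Proof of Lemma 3

**The graphs.** Put
$$D=2^k,\quad T=D^k,\quad d=64D,\quad s=m+2k^2+8,\quad P=3s,\quad w=d^3s .$$
Layer $t\in\{1,\dots,D\}$ has the vertices $(t,c,i)$ with *class* $c\in\{0,\dots,k\}$ and $i\in\{1,\dots,w\}$. The source points to all vertices $(1,k,i)$. For $1\le t<D$, let $\mathrm{lev}(t)$ be the largest $j$ such that $2^{j-1}$ divides $t$. Thus $1\le\mathrm{lev}(t)\le k$.

A vertex $(t,c,i)$ with $t<D$ has an ordered list of $d$ successors in layer $t+1$.

- If $c<\mathrm{lev}(t)$, all entries are uniformly random vertices of class $c$.
- If $c\ge\mathrm{lev}(t)$, a uniformly random *secret* position holds $(t+1,c,i)$. The other entries are uniformly random vertices of class $\mathrm{lev}(t)-1$.

The label of a vertex consists of its layer, a name and a password. The names form a random numbering of the layer. The password is a random string of $k^2+3$ bits. All choices are independent, so all outcomes are equally likely.

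The targets are the $w$ vertices $(D,k,i)$. Properties 1 and 2 are immediate. For Property 3 we may assume that the client is deterministic.

Call $(t,c,i)$ a *$j$-exit* if $2^j$ divides $t$ and $c\ge j$. The targets are the $k$-exits.

**Claim.** *Fix $j\in\{1,\dots,k\}$, a time and a state. Run the client from there, and stop it before it looks up more than $DP$ distinct $(j-1)$-exits. The probability that it looks up more than $P$ distinct $j$-exits is at most $3\cdot2^{-s}$.*

The claim implies the lemma as follows. With probability at least $1-3kT2^{m-s}>0.99$, none of these events occurs for any $j$, time and state. In that case, any $D^jP$ consecutive lookups include at most $P$ distinct $j$-exits. This is trivial for $j=0$. For the inductive step, split the lookups into $D$ windows of length $D^{j-1}P$. Together they contain at most $DP$ distinct $(j-1)$-exits, so the stopping rule does not intervene.

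Hence, the whole run looks up at most $P$ targets. The probability in Property 3 is at most $0.01+P/w<1/20$.

**Proof of the claim.** Split layers $1,\dots,D$ into consecutive intervals of length $2^{j-1}$, numbered from $1$. A *strand* is a set $\{(t,c,i)\mid t\in I\}$, where $I$ is an even-numbered interval and $c\ge j-1$. It is *high* if $c\ge j$. The last vertex of a strand is a $(j-1)$-exit, and the $j$-exits are exactly the last vertices of high strands.

A *parent* is a $(j-1)$-exit in an odd-numbered interval. Its layer has level $j$. Each of its $d$ list positions, called *slots*, holds the first vertex of a strand.

Within an interval, every layer but the last has level at most $j-1$, so the random entries there have class at most $j-2$. This gives two properties.

- (a) Every arc into a strand comes from a slot or from the preceding vertex of that strand.
- (b) A high strand lies in exactly one slot, which is a secret position. The non-secret slots are independent, and each is uniform over $w$ strands of class $j-1$.

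A slot is *seen* once its parent has been looked up. A strand is *opened* when its last vertex is first looked up. At most $DPd$ slots are seen, and at most $DP$ strands are opened.

We use a standard tail bound. Suppose that each of at most $M$ trials succeeds with conditional probability at most $p$, given the earlier trials. Then at least $x$ of them succeed with probability at most $\binom Mx p^x\le(eMp/x)^x$. We apply it to three events.

*Guesses.* A *guess* is a lookup of a valid non-source label that has not occurred earlier in this run. Condition on the lists, the names and the run so far. The password of a vertex whose label has not occurred is uniform over at least $8T-T$ values. Thus each lookup is a guess with probability at most $1/(7T)$. There are at least $s$ guesses with probability at most $2^{-s}$.

*Collisions.* A seen slot *collides* if it holds the same strand as a slot seen before it. Condition on everything except the contents of the non-secret slots, and reveal these one by one as they are seen. By (b), each collides with probability at most $DPd/w$. There are at least $DP$ collisions with probability at most
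$$(eDPd^2/w)^{DP}=(3e/64)^{DP}\le2^{-s}.$$

*Blind openings.* A seen slot is *free* if its strand is unopened and lies in no other seen slot. An opening is *blind* if, just before it, the strand lies in a free slot of a parent with at least $d/2$ free slots. We show that a blind opening finds a high strand with conditional probability at most $2/d$.

Condition on the following history:

- the label of each vertex outside the strands;
- the unordered set of label sequences of the strands;
- the lookups and responses so far;
- which of the opened strands were high.

This history determines the free slots, the stopping rule, and whether the next lookup is a blind opening. Suppose that it is one, at slot $a$ of parent $v$. If $v$ has class $j-1$, the strand is not high. Otherwise, the strand is high exactly when $a$ is the secret position of $v$.

Let $a'$ be another free slot of $v$. Take an outcome consistent with the history in which $a$ is secret, and let $\alpha,\beta$ be the strands in $a,a'$. Modify it in three ways.

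1. Exchange the labels of $\alpha$ and $\beta$, layer by layer.
2. In every layer of these strands but the last, exchange their secret positions and random entries.
3. Exchange entries $a$ and $a'$ of $v$, so that $a'$ becomes secret.

Step 2 yields a valid outcome, because all classes $c\ge j-1$ follow the same rule in these layers. By (a), the response to a label changes only at the last vertices of $\alpha$ and $\beta$, and at parents that have $\beta$ in a further slot. None of these has been looked up, since both slots are free. So the history is unchanged.

The modification is injective. Given the history, $a'$ is therefore at least as likely to be secret as $a$. This holds for every free slot $a'$ of $v$, which proves the bound $2/d$. Consequently, at least $s$ blind openings find high strands with probability at most $(6e/64)^s\le2^{-s}$.

*Counting.* Assume that none of the three events occurs. Each opened high strand is of one of three kinds.

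- It lay in no seen slot when it was opened. Among its vertices looked up by then, take the one in the earliest layer. By (a), that vertex was guessed. There are fewer than $s$ such strands.
- Its opening was blind. There are fewer than $s$ such strands.
- It lay in a seen slot, which by (b) was free, but its parent had more than $d/2$ non-free slots.

To count the third kind, note that a non-free slot stays non-free. At most $2DP$ seen slots share their strand with another seen slot. At most $DP$ further seen slots hold opened strands. Hence, at most $3DP/(d/2)<s$ parents qualify, and each has one high strand. The total is less than $3s=P$. ∎

### A.5 Proof of Theorem 3

Suppose that a crawler or evaluator has $m<n/2^{c\sqrt{\log T}}$ bits. Let $k=\lceil\sqrt{\log T}\rceil$ and $D=2^k$. Take a tunnel of length $D$ in an instance $(W,S)$ of size $O(D)$, and a solution $\mu\in q(W,S)\setminus q(W-Z_D,S)$. After renaming, the terms involved have $O(k)$ bits. Draw $G$ as in Lemma 3.

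For $u\in Z_i$ with $i\ge1$ and a vertex $a$ in layer $i$, let $u^a$ be a new URI that encodes $u$ and the label of $a$. For $u\in Z_0$ and the source $a$, let $u^a=u$. For an arc $a\to b$ leaving layer $i$, let $\theta_{ab}$ replace each $v\in Z_i$ by $v^a$ and each $v\in Z_{i+1}$ by $v^b$. The Web $W_G$ has the documents
$$W_G(u^a)=\bigcup_{a\to b}\theta_{ab}(W(u))\qquad(u\in Z_i,\ a\text{ in layer }i,\ i<D).$$
For a target $a$, the Web $W_{G,a}$ additionally has a document at $z^a$ for each $z\in Z_D$. This document is $W(z)$ with each $v\in Z_D$ replaced by $v^a$.

These Webs have size $m2^{O(k)}$ and terms of length $O(k^2+\log m)$. For large enough $c$, they form $(n,\lambda)$-instances.

Choose a path $a_0,\dots,a_D=a$ from the source, and let $\iota$ send each $u\in Z_i$ to $u^{a_i}$. By the first two tunnel conditions, $\iota$ is a homomorphism $W\to W_{G,a}$. So $\iota\circ\mu\in q(W_{G,a},S)$. Erasing superscripts is a homomorphism $W_G\to W-Z_D$ that sends $\iota\circ\mu$ to $\mu$. So $\iota\circ\mu\notin q(W_G,S)$.

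The runs on $W_G$ and $W_{G,a}$ coincide until some $z^a$ with $z\in Z_D$ is looked up. An evaluator must produce different outputs on the two Webs, so it makes such a lookup with probability at least $1/3$. By monotonicity, a crawler must do so with probability at least $2/3$. This holds on $W_G$, for every $G$ and every target $a$.

However, a lookup of $u^a$ in $W_G$ can be answered by one lookup of the label of $a$ in $G$. This also detects invalid labels, and all other strings retrieve nothing. We obtain a client for $G$ with $m$ bits and $T\le2^{k^2}$ lookups that contradicts Lemma 3. ∎

### A.6 Proofs of Theorem 4 and Proposition 1

We first adapt the method of [3] to graphs whose vertices cannot be enumerated. Suppose that vertices have $\lambda$-bit names, that a subroutine lists successors, and that at most $n$ vertices are reachable from a start vertex. Let $1\le j\le\log n$. We list the reachable vertices with $O(\lambda jn/2^j)$ bits and $n^{O(1)}2^{O(j^2)}$ subroutine calls.

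Put $b=\lfloor n/2^j\rfloor+2$. For a set $X$ of at most $b$ reachable vertices, let $A_i(X)$ be the set of vertices within distance $2^i$ of $X$. The procedure $\mathrm{Next}_i(X,\theta)$ returns the $b$ smallest members of $A_i(X)$ above the name $\theta$, or all of them if there are fewer.

For $i=0$, it scans $X$ and the successor lists. For $i>0$, it uses $\mathrm{Next}_{i-1}$ to list $A_{i-1}(X)$ in at most $2^j+1$ batches $Y$. It calls $\mathrm{Next}_{i-1}(Y,\theta)$ for each batch and keeps the $b$ smallest results. Each level of the recursion stores $O(b)$ names and makes $O(2^j)$ calls. Thus $A_i(X)$ can be listed and counted within the stated bounds for $i\le j+1$.

Initially, let $X$ contain the start vertex. While some $u\in A_j(X)$ satisfies $|A_j(X\cup\{u\})|\ge|A_j(X)|+2^j$, add $u$ to $X$. There are at most $n/2^j$ additions. At the end, no vertex is at distance exactly $2^{j+1}$ from $X$, since the midpoint of a shortest path to it could be added. Hence, $A_{j+1}(X)$ is the reachable set.

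**Theorem 4.** Apply this method to the links, with an extra start vertex that points to the roots in $\mathrm{dom}(W)$. By Lemma 2, this gives a crawler.

For an evaluator, let $\Omega$ consist of the roots, the terms in reachable documents, a URI and a literal. It has $O(n)$ elements and can be listed within the same bounds. By Lemma 2, Fact 1 and monotonicity, it suffices to evaluate each $\varphi_V$ on the substructure induced by $\Omega$.

Variables loop over $\Omega$, and atoms need at most one lookup. A transitive closure is evaluated by the method above, with a successor subroutine that loops over $\Omega$ and evaluates the body. The formula has constant depth, so the bounds keep their form.

Finally, take $j=\lfloor\gamma\sqrt{\log T}\rfloor$ for a small constant $\gamma>0$. If $c$ is large enough, then $1\le j\le\log n$ and there are at most $T$ lookups. The memory is $O(\lambda n/2^{j/2})$. ∎

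**Proposition 1.** For a light query, use the terms in the documents of $N_r(W,S)$ in the definition of $\Omega$. By A.3, the $i$-th element of $\Omega$ can be computed with $O(\lambda)$ bits and polynomially many lookups. If $\mathsf L=\mathsf{NL}$, evaluate each transitive closure by a logarithmic-space reachability algorithm, recomputing its input on demand.

Conversely, represent each arc $u\to v$ of a directed graph by the facts $\mathrm{Quad}(u,u,p,v)$ and $\mathrm{Quad}(v,v,p',u)$, and give every vertex a document. Then $q_{\mathrm{back}}$ from Example 2 returns the vertices reachable from the seed. Here $\lambda=O(\log n)$, and responses can be computed in logarithmic space. A uniform evaluator with $O(\lambda)$ bits would therefore put directed reachability in $\mathsf L$. ∎

### A.7 Proof of Lemma 4

We use induction on $\varphi$. Before combining assemblies, we rename their private terms to fresh terms of the same kind and adjust the homomorphisms accordingly.

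- For a Doc or Quad atom, take that fact together with the required Doc fact. For other atoms, take the empty Web.
- For a disjunction, use a true disjunct.
- For a conjunction, join the two assemblies and keep all ports.
- For $\exists y\,\psi$ with witness $b$, take the assembly for $\psi(\bar a,b)$. If $b$ is a port that is not in $\bar a$, make it private by a join with the empty assembly.
- For $\mathrm{TC}[\psi](a,b)$, take a shortest witnessing path $a=x_0,\dots,x_M=b$. If $M=0$, take the empty Web. Otherwise, since $\psi$ has no parameters, the assemblies for $\psi(x_{i-1},x_i)$ form a chain.

In each case the formula holds by monotonicity. The homomorphisms of the constituents fix all shared terms, so they combine into one. Each connective raises the height by at most one. ∎

### A.8 Proof of Lemma 5

Assume that there is no corridor of length $\ell$. The relations $R_r$ and the sets $N_r$ refer to $(E,S)$, and they increase with $r$.

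Write $u\Rightarrow_r v$ if $(u,v)\in R_r$ or $v\in N_r$. Then $u\Rightarrow_r v\Rightarrow_r v'$ implies $u\Rightarrow_{r+1}v'$. So $p$ consecutive steps of $\Rightarrow_r$ give one step of $\Rightarrow_{r+p}$. Define
$$f(0)=2,\qquad f(g+1)=f(g)+2^{g+2}+2\ell+4 .$$

**Claim.** *Let $F$ be an assembly of height at most $g$ used in the construction of $E$. If an $F$-path leads from $u$ to $v$, where $u$ is a root or a port of $F$, then $u\Rightarrow_{f(g)}v$.*

Taking $F=E$ proves the lemma with $r=f(h)$.

We prove the claim by induction on $g$. We may assume that the path is simple and that no vertex after the first is a root. Otherwise, the claim for the suffix from the last root gives $v\in N_{f(g)}$.

For height $0$, the path has at most three links. For the step from $g$ to $g+1$, put $r=f(g)$.

*Joins.* The path can switch between $F_1$ and $F_2$ only at a common port. It therefore splits into at most $2^{g+2}+1$ paths to which the induction hypothesis applies.

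*Chains.* If the path contains no non-root $x_i$, it stays in one segment and the hypothesis applies. Otherwise, since the path is simple, the non-root $x_i$ on it have consecutive indices, in increasing or decreasing order. By symmetry, let them be $x_a,x_{a+1},\dots,x_b$.

The parts before $x_a$ and after $x_b$ are each empty or lie in one segment. So $u\Rightarrow_r x_a$ and $x_b\Rightarrow_r v$. For $a<i\le b$, the part from $x_{i-1}$ to $x_i$ is an $F_i$-path.

Let $e$ be the last index in $[a,b]$ with $x_e\in N_r$, or $e=a$ if there is none. Then $x_a\Rightarrow_r x_e$. For $e<i\le b$ we have $x_i\notin N_r$, so the hypothesis gives $(x_{i-1},x_i)\in R_r$.

Call an index $i$ with $e+1<i\le b$ *one-way* if there is no $F_i$-path from $x_i$ to $x_{i-1}$. For every other index in this range, the hypothesis also gives $(x_i,x_{i-1})\in R_r$, because $x_{i-1}\notin N_r$. Each maximal run of these other indices is thus a single step of $(R_r\cap R_r^{-1})^*\subseteq R_{r+1}$.

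If fewer than $\ell$ indices are one-way, we get from $u$ to $v$ in at most $2\ell+3$ steps of $\Rightarrow_{r+1}$. This proves the claim in that case.

It remains to rule out one-way indices $i_1<\dots<i_\ell$. Given such indices, put $i_0=i_1-1$ and
$$y_t=x_{i_t},\qquad B_t=F_{i_{t-1}+1}\cup\dots\cup F_{i_t}\quad(t\ge1).$$
Let $B_0$ be the union of the remaining height-0 assemblies in the construction of $E$. Condition (C1) follows from Definition 6. Condition (C3) holds because every document of $E$ is needed for $\mu$.

For (C2), our path supplies the forward paths. Suppose that a $B_t$-path leads from a root to $y_{t-1}$ or $y_t$. Its part from the last root to the next $x_i$ lies in one segment. By the induction hypothesis, $x_i\in N_r$. This is impossible, because $e<i\le b$.

A $B_t$-path from $y_t$ to $y_{t-1}$ would therefore avoid the roots. It would have to cross $F_{i_t}$ from $x_{i_t}$ to $x_{i_t-1}$, but $i_t$ is one-way. Thus we have a corridor of length $\ell$, contrary to our assumption. ∎

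### A.9 Proof of Lemma 6

**Lengthening a corridor.** Each $\varphi_V$ can be written in monadic second-order logic (MSO). Let $\rho$ bound the quantifier ranks. Two structures with named elements have the same *type* if they satisfy the same MSO sentences of rank $\rho$. We use two standard facts (see [7]).

- For a fixed signature and number of named elements, the number of types has a computable bound.
- Gluing two structures of the same type to a common third structure, along their named elements, gives structures of the same type.

Let $\ell_0$ be three more than the bound for $|C|+\sigma+2$ named elements, and take a corridor of length $\ell_0$. View $A_t=B_1\cup\dots\cup B_t$ as a finite structure in which $y_0$, $y_t$ and the roots are named. There are $1\le t<t'\le\ell_0-2$ such that $A_t$ and $A_{t'}$ have the same type.

Write $A_{t'}=A_t\cdot M$, where $M=B_{t+1}\cup\dots\cup B_{t'}$. The dot glues the last $y$ of one structure to the first $y$ of the next, shares the roots, and keeps all other terms distinct. By induction, $A_t\cdot M^i$ has the type of $A_{t'}$ for every $i\ge1$.

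Replace $A_{t'}$ in $E$ by $A_t\cdot M^i$. Condition (C1) holds by construction. The terms of $\mu$ and all facts about $y_{\ell_0-1}$ belong to the unchanged part. Applying the gluing fact with and without the document of $y_{\ell_0-1}$ shows that (C3) is preserved.

For (C2), we check that every copied section has the same links as its original. The roots that have documents are unchanged. Every endpoint of a copy has a document, since it starts a forward path. The Doc facts of all other terms are copied with their section.

We can shorten a corridor by moving its first sections into $B_0$. So for every $D\ge1$ we obtain a corridor of length $D+1$ in an instance of size $O(D)$.

**From a corridor to a tunnel.** Let $B=B_1\cup\dots\cup B_{D+1}$. No $B$-path leads from a root to any $y_t$, because its part from the last root to the next $y$ would violate (C2). Hence, $B$-paths to the $y_t$ avoid the roots and change sections only at the $y$'s. It follows that $y_t$ has a $B$-path to $y_{t'}$ exactly when $t\le t'$.

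Define the *rank* of $v\in\mathrm{dom}(E)$ as the least $t\in\{1,\dots,D\}$ such that $v$ has a $B$-path to $y_t$. If there is none, the rank is $0$. Let $Z_t$ be the set of URIs of rank $t$. The roots and $y_{D+1}$ have rank $0$, $y_0$ has rank $1$, and $y_D$ has rank $D$. This gives the first tunnel condition and, by (C3) and monotonicity, the third.

For the second condition, consider a link from $v$ to a URI $v'$ of positive rank.

- Suppose that it is a $B_0$-link. By (C1), the only URI of positive rank that can occur in $B_0$ is $y_0$. So $v'$ has rank $1$, and $v$ has rank $0$ or $1$.
- Suppose that it is a $B_t$-link with $t\ge1$. Then $1\le\mathrm{rank}(v)\le\mathrm{rank}(v')$. On any $B$-path from $v$ or $v'$ to one of the $y$'s, the first $y$ is $y_{t-1}$ or $y_t$. So both ranks lie in $\{t-1,t\}$.

In both cases the rank stays the same or rises by one. Thus $Z_0,\dots,Z_D$ is a tunnel. ∎

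### A.10 Proof of Theorem 1

Only finitely many domains $V$ are possible for solutions of $q$. Let $h$ be the largest height given by Lemma 4 for the formulas $\varphi_V$. Let $\sigma$ bound the number of Seed atoms in each of them. Compute $\ell_0$ by Lemma 6, and then $r$ from $h$ and $\ell_0$ by Lemma 5.

**Dichotomy.** If $q$ has a corridor of length $\ell_0$ with at most $\sigma$ seeds, it is heavy. Assume that it has none, and let $\mu\in q(W,S)$.

Seed does not occur under a transitive closure, so $\mu\in q(W,S')$ for some $S'\subseteq S$ with $|S'|\le\sigma$. Lemma 4, with roots $S'\cup C$, gives an assembly $E$ with $\mu\in q(E,S')$. It also gives a homomorphism $\eta:E\to W$ that fixes the terms of $\mu$.

Delete documents from $E$ for as long as $\mu$ remains a solution. The result is still an assembly of height at most $h$. By Lemma 2, all its documents are reachable from the roots. So Lemma 5 gives $\mathrm{dom}(E)=N_r(E,S')$.

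Homomorphisms preserve links and hence, by induction, every relation $R_i$. Therefore $\eta$ maps $E$ into $W|N_r(W,S)$, and $\mu\in q(W|N_r(W,S),S)$. The reverse inclusion follows from monotonicity. Thus $q$ is light, with this value of $r$.

No query is both light and heavy. For polynomial $T$ and $\lambda=\Theta(\log n)$, Theorems 2 and 3 would contradict each other.

**Decidability.** We have shown that $q$ is heavy exactly when some triple $(W,S,\mu)$ satisfies
$$\mu\in q(W,S)\quad\text{and}\quad\mu\notin q(W|N_r(W,S),S)\tag{1}$$
for the computed $r$. If (1) holds, it also holds for the unfolding $(E,S',\mu)$, because $\eta$ maps $E|N_r(E,S')$ into $W|N_r(W,S)$.

By induction, an assembly of height at most $h$ has a tree decomposition with bags of size at most $|C|+\sigma+2^{h+2}$, one of which contains all ports. Put the roots in every bag. For a join, add a bag containing the ports of both constituents. For a chain, use a path of bags $\{x_0,x_{i-1},x_i\}$.

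By Fact 1, it suffices to search for (1) among finite structures of this treewidth that encode an instance and contain a URI and a literal. The set $N_r$ is MSO-definable, so the existence of a $\mu$ satisfying (1) is expressed by an MSO sentence. By Courcelle's theorem, it is decidable whether an MSO sentence has a finite model of at most a given treewidth [7]. ∎

### A.11 Proof of Theorem 5

**Upper bound.** Let $I(x)$ be the set of URIs reachable from $x$ by a *side*-path all of whose vertices $v$ satisfy $\mathit{home}(v,x)$. Let $J(x)$ consist of its first $\lceil\sqrt n\rceil$ elements in a fixed breadth-first order, or all of them if there are fewer. This set can be computed with $O(\lambda\sqrt n)$ bits. Call $x$ *large* if $|J(x)|=\lceil\sqrt n\rceil$.

The crawler keeps a set $X$, initially empty. A URI $x'$ is *covered* if $\mathit{home}(v,x')$ holds for some $x\in X$ and $v\in J(x)$. A *candidate* is a seed or a *next*-successor of a covered URI. Both sets can be listed by recomputing the sets $J(x)$ one at a time.

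While some large candidate $x'$ is not covered, add it to $X$. It thereby becomes covered. The set $J(x')$ is disjoint from the earlier sets $J(x)$, since otherwise $x'$ would already have been covered. Hence $|X|\le\sqrt n$. Finally, for every candidate $x$, look up everything within two links of $\{x\}\cup J(x)$.

Let $y$ be a solution that is not a seed, with a shortest witnessing outer path $x_0,\dots,x_M=y$. At the end, every large candidate is covered. So the first $x_i$ that is not large or equals $y$ is a candidate. If $x_i\ne y$, then $J(x_i)=I(x_i)$ contains a URI that links to $y$. In both cases, the crawler retrieves $y$ and every document that $y$ lists. These include all documents used in the match.

**Lower bound.** Suppose that a crawler has $m$ bits, and let $k=\lceil\sqrt{\log T}\rceil$. Draw independent graphs $G$ and $G'$ from Lemma 3, and call a vertex *inner* if it is not in the last layer.

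Use a URI for each vertex $x$ of $G$. Use also a URI for each pair $(x,v)$, where $x$ is inner and $v$ is a vertex of $G'$. Identify $(x,\text{source})$ with $x$. Each URI encodes the labels of its vertices, and the seed is the source of $G$.

An inner $x$ has *next*-triples to its successors. For inner $v$, the URI $(x,v)$ has a *home*-triple to $x$, and a *side*-triple to $(x,v')$ for each successor $v'$ of $v$. There are no other documents. As there are no *list*-triples, the seed is the only solution.

Let $a$ and $a'$ be targets of $G$ and $G'$, and fix a path from the source to each. For each inner $x$ on the path to $a$, add a document at $(x,a')$ with a *home*-triple to $x$ and a *side*-triple to $a$. Add also a document at $a$ that lists all pairs $(x,v)$ along the two paths. Now $a$ is a solution.

Both Webs have size $m^22^{O(k)}$. If $m<\sqrt n/2^{c\sqrt{\log T}}$ for a large constant $c$, they form $(n,\lambda)$-instances. As in A.5, the crawler must then look up $a$ or some $(x,a')$ on the first Web with probability at least $2/3$.

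With $G'$ fixed, the crawler can be simulated by a client for $G$. With $G$ fixed, it can be simulated by a client for $G'$. For random targets, Lemma 3 therefore bounds this probability by $1/20+1/20$, a contradiction. ∎
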